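# Synergy and Partial Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract** In infinite dimensions, the calculus of normal cones and coderivatives rests either on compactness properties of the individual sets or on a joint property called synergy. We ask whether the latter always conceals the former. If two closed convex subsets of $\ell_p$, $1<p<\infty$, are synergetic, then one of them is normally compact, or the space splits into two infinite dimensional factors onto each of which both sets project with nonempty interior. A similar alternative holds for compositions of closed convex multimaps through $\ell_p$. If only one set is convex, one of the two is still partially normally compact. Without convexity this fails: we construct allied subsets of $\ell_2$ neither of which is partially normally compact along any infinite dimensional factor. The convex theorem has no quantitative version in $\ell_2$, and it fails in some reflexive space with an unconditional basis.

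**Keywords** Allied sets · Coderivative · Distortion · Normal compactness · Synergetic sets

**Mathematics Subject Classifications (2020)** 49J53 · 46B20 · 52A07

## 1 Introduction

The chain rules and sum rules for coderivatives can be traced back to the inclusion
$$N_L(F\cap G,\overline z)\subset N_L(F,\overline z)+N_L(G,\overline z) \tag{1}$$
for the limiting normal cones to two closed sets. Its proof involves a passage to the limit in sequences of normals. In infinite dimensions, unit normals may converge weakly to $0$, and something must be assumed to prevent this loss of information.

One remedy is to require that one of the sets be normally compact, or that each set be so along its own factors of a product space ([6, 13, 16, 23] and [21, Theorem 3.4]). The structure of a single normally compact set is well understood [5, 8, 13]. In the convex case, normal compactness means that the affine hull is closed and of finite codimension and that the relative interior is nonempty.

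Another remedy is to impose a condition on the pair. Alliedness and synergy, which originate in [14, 24], are conditions of this kind. Li, Penot and Xue [18] based their calculus on them. They compared the two remedies with two ways in which a team can succeed: through one outstanding member, or through coordination. They gave two examples of synergy. The first is built from products of normally compact sets. The second is a pair of transverse convex sets, as in the qualification conditions of [1, 25], and there no compactness is visible. Metric qualification conditions (see [2, 4]) give further ways of reaching (1), but they do not say how the two remedies are related.

The question studied here is whether two sets can be synergetic when neither has any compactness at all. To give it content, we allow partial compactness along any infinite dimensional factor or quotient of the space, and not only along factors which come with the problem.

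For convex sets in $\ell_p$, $1<p<\infty$, and thus in separable Hilbert spaces, the answer is negative in a strong sense. Unless one of the two sets is normally compact, the space splits into two infinite dimensional factors, and both sets have projections with nonempty interior on both factors (Theorem 9). In primal terms, if $C,D\subset\ell_p$ are closed and convex and $C-D$ has an interior point, then $\ell_p=X\oplus Y$ where $C+Y$ and $D+X$ have interior points (Corollary 10). Convexity of one set already forces one of the two to be partially compact (Theorem 11).

For general closed sets the answer is positive. We construct two allied subsets of $\ell_2$ with no partial compactness in any smooth system of coordinates (Theorem 16). The construction uses the solution of the distortion problem by Odell and Schlumprecht [22], and any such pair would itself solve that problem. We also show that the convex theorem admits no uniform constants in $\ell_2$ (Proposition 17) and does not extend to all reflexive spaces (Proposition 18).

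For symmetric convex sets, the main step of Theorem 9 reduces to Kato's perturbation theory for strictly singular operators [17]. The difficulty is the lack of symmetry: a support function may be small on a whole orthant without being small on any subspace. We overcome it with two blocking arguments in the spirit of James [15]. Proposition 17 uses the coding method of [11, 20], and Proposition 18 uses a space of Gowers [10]. We know of no earlier splitting theorem for nonsymmetric convex sets of the kind proved here.

## 2 Preliminaries

All spaces are real reflexive Banach spaces, subspaces are closed, and products carry the maximum norm. We write $B_Z$ for the closed unit ball of $Z$, $B[z,r]$ for a closed ball, and $Y^\perp$ for the annihilator of a subspace $Y$. A *splitting* is a topological direct sum. A multimap is identified with its graph.

The Fréchet normal cone $N_F(S,x)$ is the set of $x^*$ such that $\langle x^*,x'-x\rangle\le o(\|x'-x\|)$ for $x'\in S$. For convex $S$ it is the normal cone of convex analysis. We call $(x_n^*)$ a *normal sequence* to $S$ at $\overline z$ if $x_n^*\in N_F(S,x_n)$ for some sequence $(x_n)\to\overline z$ in $S$. The limiting normal cone $N_L(S,\overline z)$ is the set of weak limits of normal sequences.

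**Definition 1** [18, 24] Two closed sets $F,G$ are allied at $\overline z\in F\cap G$ if, for all normal sequences $(x_n^*)$ to $F$ and $(y_n^*)$ to $G$ at $\overline z$, the relation $(x_n^*+y_n^*)\to0$ implies $(x_n^*)\to0$. They are synergetic at $\overline z$ if this implication holds for weakly null normal sequences.

Alliedness ensures (1) by [18, Proposition 24]. The next definition is a coordinate-free form of partial normal compactness.

**Definition 2** A closed set $S\subset Z$ is normally compact modulo a subspace $Y$ at $\overline z\in S$ if every weakly null normal sequence $(x_n^*)$ to $S$ at $\overline z$ with $(d(x_n^*,Y^\perp))\to0$ converges to $0$ in norm. It is partially compact at $\overline z$ if this holds for some $Y$ of infinite codimension.

For $Y=\{0\}$ this is normal compactness. For $Z=X\times Y$ it is partial sequential normal compactness with respect to $X$ in the sense of [21]. Since $d(x^*,Y^\perp)=\|x^*|_Y\|$, the property is unchanged when a finite dimensional subspace is added to $Y$. In particular it always holds when $Y$ has finite codimension, so partial compactness is its weakest nontrivial instance.

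**Definition 3** A gauge on a space is a sublinear function $f$ with $0\le f\le\|\cdot\|$. It is coercive on a subspace $E$ if $f\ge c\|\cdot\|$ on $E$ for some $c>0$. Its symmetrization is the seminorm $\widehat f(u):=\max(f(u),f(-u))$.

Gauges are Lipschitzian with rate $1$. With a closed convex set $C\subset Z$ and a point $\overline z\in C$ we associate the gauge on $Z^*$ given by
$$h_C(u^*):=\sup\{\langle u^*,x-\overline z\rangle: x\in C\cap B[\overline z,1]\}.$$

**Lemma 4** *A bounded sequence $(u_n^*)$ satisfies $(h_C(u_n^*))\to0$ if, and only if, there is a normal sequence $(x_n^*)$ to $C$ at $\overline z$ with $(x_n^*-u_n^*)\to0$.*

*Proof* If $x_n^*\in N_F(C,x_n)$, then $h_C(x_n^*)\le\langle x_n^*,x_n-\overline z\rangle$, which proves sufficiency. Conversely, let $\varepsilon_n:=h_C(u_n^*)+1/n$. The Brøndsted–Rockafellar theorem [7] yields a point $x_n$ of $C\cap B[\overline z,1]$ and a normal $x_n^*$ to this set at $x_n$, with $\|x_n-\overline z\|\le\sqrt{\varepsilon_n}$ and $\|x_n^*-u_n^*\|\le\sqrt{\varepsilon_n}$. Once $\varepsilon_n<1$, the vector $x_n^*$ is normal to $C$. □

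**Lemma 5** *Let $C,D\subset Z$ be closed convex sets containing $\overline z$.*

(a) *If $h_C\ge c\|\cdot\|$ on $Y^\perp$ with $c>0$, then $C$ is normally compact modulo $Y$ at $\overline z$, and $B[\overline z,c]\subset (C\cap B[\overline z,1])+Y$.*

(b) *If $0\in\operatorname{int}(C-D)$, then $C$ and $D$ are allied at $\overline z$.*

*Proof* We may suppose $\overline z=0$. Set $C_0:=C\cap B_Z$ and $D_0:=D\cap B_Z$. These sets are weakly compact.

(a) The first assertion follows from Lemma 4. A point $v$ outside the closed convex set $C_0+Y$ is strictly separated from it by a unit vector $u^*$, which must lie in $Y^\perp$. Then $\|v\|\ge\langle u^*,v\rangle>h_C(u^*)\ge c$.

(b) The closed convex set $C_0-D_0$ is absorbing, so it contains a ball $cB_Z$ by Baire's theorem. Thus $h_C(u^*)+h_D(-u^*)\ge c\|u^*\|$ for all $u^*$. For normal sequences as in Definition 1 we get
$$c\|x_n^*\|\le h_C(x_n^*)+h_D(y_n^*)+\|x_n^*+y_n^*\|\le o(1)\|x_n^*\|+o(1),$$
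whence $(x_n^*)\to0$. □

## 3 Coercivity of Gauges

In this section and the next one, $1<p<\infty$ and $1/p+1/q=1$. A *block sequence* in $\ell_q$ is a sequence $(u_n)$ of unit vectors with finite and successive supports, so that $\|\sum a_nu_n\|=\|a\|_q$. Its closed span is called a *block subspace*. The *tail* $T_m$ is the block subspace of vectors whose first $m$ coordinates vanish.

We shall often use the following observation. Suppose $E$ is a block subspace and the gauge $f$ is coercive on none of the block subspaces $E\cap T_m$. Then each $E\cap T_m$ contains finitely supported unit vectors on which $f$ is arbitrarily small. Hence, for every $\varepsilon>0$, there is a block sequence $(u_n)$ in $E$ with $\sum f(u_n)\le\varepsilon$, and then
$$f\Big(\sum a_nu_n\Big)\le\varepsilon\|a\|_q\qquad\text{whenever } a_n\ge0\text{ for all }n. \tag{2}$$
If $f$ is a seminorm, the restriction on the signs is not needed. The next two lemmas make up for that restriction in the general case.

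**Lemma 6** *Let $f$ be a gauge on $\ell_q$. If $\widehat f$ is coercive on a block subspace $E$, then $f$ is coercive on some block subspace of $E$.*

*Proof* Suppose not. Call $\theta>0$ admissible if, for all $m$ and all $\varepsilon>0$, there are finitely supported vectors $u\in E\cap T_m$ and $r\in T_m$ with
$$\|u\|=1,\qquad\|r\|\le\theta,\qquad f(u)\le\varepsilon,\qquad f(r-u)\le\varepsilon .$$
Taking $r=u$, we see that $1$ is admissible. We claim that $2^{-1/q}\theta$ is admissible whenever $\theta$ is.

Given $m$ and $\varepsilon$, choose such pairs $(u_k,r_k)$, $k\ge1$, with $2^{-k}\varepsilon$ in place of $\varepsilon$, each pair being supported after the preceding one. The gauge $f$ is not coercive on the block subspace spanned by the vectors $u_{2n-1}-u_{2n}$. So there is a finite sum
$$u=\sum a_n(u_{2n-1}-u_{2n})=\sum|a_n|(u_{i(n)}-u_{j(n)})$$
with $\|u\|=1$ and $f(u)\le\varepsilon$. Here $\{i(n),j(n)\}=\{2n-1,2n\}$, the order being determined by the sign of $a_n$. Note that $\sum|a_n|^q=1/2$.

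Set $r:=\sum|a_n|r_{i(n)}$. The supports being disjoint, we have $\|r\|\le2^{-1/q}\theta$. Moreover,
$$r-u=\sum|a_n|\big((r_{i(n)}-u_{i(n)})+u_{j(n)}\big),$$
so that $f(r-u)\le\sum_k2^{-k}\varepsilon=\varepsilon$ by sublinearity. This proves the claim.

Thus arbitrarily small numbers $\theta$ are admissible. For a corresponding pair one has $f(-u)\le f(r-u)+f(-r)\le\varepsilon+\theta$, hence $\widehat f(u)\le\varepsilon+\theta$. This contradicts the coercivity of $\widehat f$ on $E$. □

**Lemma 7** *Let $g$ be a gauge on $\ell_q$. Suppose there are $\gamma>0$ and a block sequence $(w_n)$ such that*
$$g\Big(\sum a_nw_n\Big)\ge\gamma\|a\|_q\qquad\text{for all finite families of numbers }a_n\ge0. \tag{3}$$
*Then $g$ is coercive on some block subspace.*

*Proof* By Lemma 6 we may replace $g$ with $\widehat g$, and so assume that $g$ is a seminorm. Suppose it is coercive on no block subspace, and let $\varepsilon>0$. The span of the vectors $w_{2n-1}-w_{2n}$ then contains a block sequence $(v_k)$ with $\sum g(v_k)\le\varepsilon$.

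Separating the positive and negative coefficients with respect to $(w_n)$, write $v_k=r_k-s_k$. Here $r_k$ and $s_k$ are disjointly supported nonnegative combinations of the $w_n$, and $\|r_k\|=\|s_k\|=2^{-1/q}$. The vectors $w_k':=r_k+s_k=2r_k-v_k$ form a block sequence. For finite families $b_k\ge0$, relation (3) gives
$$g\Big(\sum b_kw_k'\Big)\ge2g\Big(\sum b_kr_k\Big)-g\Big(\sum b_kv_k\Big)\ge(2^{1/p}\gamma-\varepsilon)\|b\|_q .$$

Let $\overline\gamma$ be the supremum of the numbers $\gamma$ for which some block sequence satisfies (3). We have shown that $\overline\gamma\ge2^{1/p}\,\overline\gamma$. Since $0<\overline\gamma\le1$, this is impossible. □

The following alternative is the analytic form of our main result.

**Proposition 8** *Let $f,g$ be gauges on $\ell_q$. Suppose every weakly null sequence $(u_n)$ with $(f(u_n)+g(u_n))\to0$ converges to $0$ in norm. Then one of the following holds:*

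(a) *$f$ or $g$ is coercive on some tail;*

(b) *there is a splitting $\ell_q=W\oplus W'$ into infinite dimensional subspaces, on each of which both $f$ and $g$ are coercive.*

*Proof* Unit vectors $u_n\in T_n$ form a weakly null sequence. Hence $f+g\ge c\|\cdot\|$ on some tail $T_m$, with $c>0$. Suppose (a) fails.

*Each gauge is coercive on a block subspace.* Choose a block sequence $(u_n)$ in $T_m$ satisfying (2) with $\varepsilon=c/2$. Then $g$ satisfies (3) for this sequence with $\gamma=c/2$. By Lemma 7, $g$ is coercive on a block subspace $W_g$. In the same way, $f$ is coercive on a block subspace $W_f$. Let $c_1>0$ be a coercivity constant valid for both.

*The block subspace can be taken common.* If $\widehat g$ is coercive on a block subspace of $W_f$, or if $\widehat f$ is coercive on a block subspace of $W_g$, this follows from Lemma 6. Otherwise there is a block sequence $v_1,w_1,v_2,w_2,\dots$ with $v_n\in W_f$, $w_n\in W_g$ and
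$$\sum\widehat g(v_n)\le c_1/2,\qquad\sum\widehat f(w_n)\le c_1/2.$$
For all finite families $(a_n)$ we get
$$f\Big(\sum a_n(v_n+w_n)\Big)\ge f\Big(\sum a_nv_n\Big)-\widehat f\Big(\sum a_nw_n\Big)\ge\frac{c_1}2\|a\|_q,$$
and likewise for $g$. In all cases, there are $c_2>0$ and a block subspace $W$ on which $f,g\ge c_2\|\cdot\|$. Discarding every second block, we may suppose $W$ has infinite codimension.

*The subspace $W$ has a suitable complement.* A block subspace of $\ell_q$ is complemented [19, Proposition 2.a.1]. Write $\ell_q=W\oplus U$, and let $J:\ell_q\to W$ be a linear isometry. For $t:=2/c_2$, set
$$W':=\{u+tJu:u\in U\}.$$
As the graph of a continuous operator from $U$ to $W$, this is again a complement of $W$. For $u\in U$ we have
$$f(u+tJu)\ge f(tJu)-f(-u)\ge\|u\|\ge(1+t)^{-1}\|u+tJu\|,$$
and the same estimate holds for $g$. Thus (b) holds. □

## 4 Synergy of Convex Sets

**Theorem 9** *Let $C,D$ be closed convex subsets of $\ell_p$, $1<p<\infty$, which are synergetic at $\overline z\in C\cap D$. Then one of the following holds:*

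(a) *$C$ or $D$ is normally compact at $\overline z$;*

(b) *there is a splitting $\ell_p=X\oplus Y$ into infinite dimensional subspaces such that $\overline z$ is interior to each of the sets $C+X$, $C+Y$, $D+X$, $D+Y$.*

*In either case there is a splitting $\ell_p=X\oplus Y$, possibly trivial, such that $C$ is normally compact modulo $Y$ and $D$ is normally compact modulo $X$ at $\overline z$.*

*Proof* Set $f(u):=h_C(u)$ and $g(u):=h_D(-u)$. Let $(u_n)$ be weakly null with $(f(u_n)+g(u_n))\to0$. Lemma 4 provides normal sequences $(x_n^*)$ to $C$ and $(y_n^*)$ to $D$ with $(x_n^*-u_n)\to0$ and $(y_n^*+u_n)\to0$. Synergy yields $(u_n)\to0$, so Proposition 8 applies.

A tail is the annihilator of a finite dimensional subspace. Hence case (a) of that proposition gives (a), by Lemma 5(a). The last assertion then holds with the factors $\{0\}$ and $\ell_p$, in the appropriate order.

In case (b), take $X$ and $Y$ with $X^\perp=W$ and $Y^\perp=W'$. By reflexivity, they form a splitting of $\ell_p$ into infinite dimensional subspaces. Lemma 5(a) gives both (b) and the last assertion. □

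The following consequence does not involve normal cones.

**Corollary 10** *Let $C,D$ be closed convex subsets of $\ell_p$, $1<p<\infty$, such that $C-D$ has an interior point. Then there is a splitting $\ell_p=X\oplus Y$, possibly trivial, such that $C+Y$ and $D+X$ have interior points.*

*Proof* After translations, we may suppose $0\in C\cap D$ and $0\in\operatorname{int}(C-D)$. By Lemma 5(b), the preceding proof applies at $\overline z=0$, and case (b) gives the conclusion. In case (a) we may suppose that $h_C$ is coercive on a tail. Then Lemma 5(a) gives
$$cB_{\ell_p}\subset(C\cap B_{\ell_p})+V$$
for some $c>0$ and some finite dimensional subspace $V$.

Since $C$ and $D$ together span $\ell_p$, we have $V\subset V_1+Y$, where $V_1$ is spanned by finitely many points of $C$ and $Y$ by finitely many points of $D$. Let $X$ be a complement of $Y$. As $D\cap Y$ has an interior point relative to $Y$, the set $D+X$ has an interior point.

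Let $k$ be interior to $C\cap V_1$ relative to $V_1$. Each $x\in cB_{\ell_p}$ can be written as $x=x_0+v+y$ with $x_0\in C$, $y\in Y$ and $v$ in a fixed bounded subset of $V_1$. For some small $t>0$ independent of $x$, we obtain
$$(1-t)k+tx=(1-t)\Big(k+\frac t{1-t}v\Big)+tx_0+ty\in C+Y.$$
Thus $C+Y$ has an interior point. □

*Example* The positive cone $C$ of $\ell_2$ is allied with itself at $0$ and is not normally compact there. For $D=C$, assertion (b) of Theorem 9 holds with
$$X:=\{x:x_{2n-1}=x_{2n}\ \forall n\},\qquad Y:=\{x:x_{2n-1}=2x_{2n}\ \forall n\}.$$
The same splitting serves for $C$ and $-C$, which are not synergetic at $0$. So the splitting is a necessary condition for synergy, and not a sufficient one.

Part of the conclusion survives when one of the sets is arbitrary.

**Theorem 11** *Let $C,S$ be closed subsets of $\ell_p$, $1<p<\infty$, which are synergetic at $\overline z$. If $C$ is convex, then $C$ or $S$ is partially compact at $\overline z$.*

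*Proof* If $\widehat h_C$ is coercive on a block subspace, then $C$ is partially compact by Lemmas 6 and 5(a). Otherwise there is a block sequence $(u_k)$ with $\sum\widehat h_C(u_k)<\infty$. Its closed span is $Y^\perp$ for some subspace $Y$ of infinite codimension. By dominated convergence, $\widehat h_C$ tends to $0$ along every weakly null sequence of $Y^\perp$.

Let $(y_n^*)$ be a weakly null normal sequence to $S$ with $(d(y_n^*,Y^\perp))\to0$. Then $(h_C(-y_n^*))\to0$. Lemma 4 gives a normal sequence $(x_n^*)$ to $C$ with $(x_n^*+y_n^*)\to0$, and synergy yields $(y_n^*)\to0$. So $S$ is normally compact modulo $Y$. □

We turn to compositions of multimaps $F:X\rightrightarrows Y$ and $G:Y\rightrightarrows Z$, with $(\overline x,\overline y)\in F$ and $(\overline y,\overline z)\in G$. The relevant notions of [18, 23, 24] can be phrased as follows.

**Definition 12** The multimap $F$ is coderivatively compact at $(\overline x,\overline y)$ if its graph is normally compact modulo $X\times\{0\}$ there. The multimaps $F,G$ are synergetic at $(\overline x,\overline y,\overline z)$ if the following holds for all normal sequences $((x_n^*,-y_n^*))$ to $F$ at $(\overline x,\overline y)$ and $((w_n^*,-z_n^*))$ to $G$ at $(\overline y,\overline z)$: when $(x_n^*)$, $(z_n^*)$ and $(w_n^*-y_n^*)$ tend to $0$ and $(y_n^*)$ is weakly null, one has $(y_n^*)\to0$.

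**Corollary 13** *Let $X,Z$ be reflexive and let $Y=\ell_p$, $1<p<\infty$. Suppose $F,G$ have closed convex graphs and are synergetic at $(\overline x,\overline y,\overline z)$. Then one of the following holds:*

(a) *$F$ is coderivatively compact at $(\overline x,\overline y)$, or $G^{-1}$ is coderivatively compact at $(\overline z,\overline y)$;*

(b) *there is a splitting $Y=Y_1\oplus Y_2$ into infinite dimensional subspaces, with projections $P_i:Y\to Y_i$, such that $P_i\circ F$ and $P_i\circ G^{-1}$ are open with a linear rate at $(\overline x,P_i\overline y)$ and $(\overline z,P_i\overline y)$ respectively, for $i=1,2$.*

*Proof* By Lemma 4, the gauges $f(y^*):=h_F(0,-y^*)$ and $g(y^*):=h_G(y^*,0)$ satisfy the assumption of Proposition 8. If one of them is coercive on a tail, Lemma 5(a) gives (a).

Otherwise take $Y_1^\perp=W$ and $Y_2^\perp=W'$. Lemma 5(a), applied to the graph of $F$ and the subspace $X\times\ker P_i$, yields $c>0$ such that
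$$P_i\overline y+crB_{Y_i}\subset P_i(F(B[\overline x,r]))$$
for $r=1$. By convexity this inclusion holds for all $r\in(0,1]$, which is the required openness. The argument for $G^{-1}$ is the same. □

## 5 Synergy Without Compactness

In this section we show that the preceding results are limited in three directions. Let $H:=\ell_2$, identified with its dual. A set $A$ of unit vectors of $H$ is *asymptotic* if $\inf_{a\in A}d(a,E)=0$ for every infinite dimensional subspace $E$. We use the solution of the distortion problem in the following form.

**Theorem 14** ([22, Theorem 1.2 and its proof for $p=2$]; see also [3, Chapter 13]) *For every $\varepsilon>0$ there is a sequence $(A_k)$ of asymptotic subsets of $H$ such that $|\langle a,b\rangle|\le\varepsilon$ whenever $a\in A_k$, $b\in A_l$ and $k\ne l$.*

To convert an asymptotic set into a set of normals, we remove from $H$ a family of thin lenses. The sharp edge of a lens contributes no normals to its complement.

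**Lemma 15** *Let $A\subset H$ be asymptotic and let $\eta\in(0,1)$. There is a closed set $F\subset H$ containing $0$ such that:*

(a) *every unit Fréchet normal to $F$, at any point, lies within $2\eta$ of $A\cup(-A)$;*

(b) *$N_L(F,0)=\{0\}$;*

(c) *$F$ is not partially compact at $0$.*

*Proof* For $j\ge1$, let $\pi_j$ be the projection onto the first $j$ coordinates. Let $(a_{j,n})_{n\ge1}$ be dense in the nonempty set
$$A^j:=\{a\in A:\|\pi_ja\|\le1/j\}.$$
Fix a unit vector $e$, and set $T:=\{0\}\cup\{e/j:j\ge1\}$. For each $j$, let $(t_{j,n})_n$ be a sequence in $(1/(j+1),1/j)$ which decreases strictly to $1/(j+1)$, and set $c_{j,n}:=t_{j,n}e$. Choose radii
$$0<\rho_{j,n}\le d(c_{j,n},T)/(j+n)$$
so that the balls $B_{j,n}:=B[c_{j,n},\rho_{j,n}]$ are pairwise disjoint. These balls miss $T$, and they form a locally finite family outside $T$. With $\eta_j:=\eta/j$, define
$$\varphi_{j,n}(x):=|\langle a_{j,n},x-c_{j,n}\rangle|+\eta_j\|x-c_{j,n}\|,\qquad L_{j,n}:=\{\varphi_{j,n}<\eta_j\rho_{j,n}\}.$$
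Each lens $L_{j,n}$ is an open convex subset of $B_{j,n}$. Let $F$ be the complement of their union.

First, $N_F(F,x)=\{0\}$ for $x\in T$. Indeed, let $v\notin\mathbb Re$ and suppose $x+sv\in B_{j,n}$ with $s>0$. Then
$$s\,d(v,\mathbb Re)\le\rho_{j,n},\qquad(j+n)\rho_{j,n}\le\|c_{j,n}-x\|\le s\|v\|+\rho_{j,n},$$
so that $(j+n-1)\,d(v,\mathbb Re)\le\|v\|$. The ray therefore meets only finitely many balls, and $x+sv\in F$ for small $s$. Such directions $v$ are dense, which proves the assertion.

Consequently, nonzero normals occur only at boundary points $x$ of a lens $L_{j,n}$. Near such a point, $F$ coincides with $H\setminus L_{j,n}$. For a suitable sign, the nonzero vector
$$w:=\pm a_{j,n}+\eta_j\frac{x-c_{j,n}}{\|x-c_{j,n}\|}$$
is a subgradient of $\varphi_{j,n}$ at $x$. The half-space $\{x':\langle w,x'-x\rangle\ge0\}$ misses $L_{j,n}$, so every normal to $F$ at $x$ is a multiple of $w$. A unit normal is thus within $2\eta_j$ of $\pm a_{j,n}$, and (a) follows.

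If such points $x$ tend to $0$, their indices $j$ tend to infinity. The corresponding unit normals are then weakly null, by the definition of $A^j$. Since weakly convergent sequences are bounded, (b) follows.

At the boundary point $x_{j,n}:=c_{j,n}+\eta_j\rho_{j,n}(1+\eta_j)^{-1}a_{j,n}$, the function $\varphi_{j,n}$ is Fréchet differentiable with gradient $(1+\eta_j)a_{j,n}$. Hence $-a_{j,n}\in N_F(F,x_{j,n})$. Now let $Y$ have infinite codimension. For each $j$, some $a\in A$ lies within $1/j$ of $Y^\perp\cap\ker\pi_j$. This vector belongs to $A^j$, so there is $n(j)$ with $d(a_{j,n(j)},Y^\perp)\le2/j$. Then $(-a_{j,n(j)})_j$ is a weakly null normal sequence of unit vectors at $0$. Thus $F$ is not normally compact modulo $Y$ at $0$, and (c) holds. □

**Theorem 16** *For every $\varepsilon\in(0,1)$ there are closed sets $F,G\subset\ell_2$ containing $0$ such that:*

(a) *$|\langle x^*,y^*\rangle|\le\varepsilon\|x^*\|\|y^*\|$ for all Fréchet normals $x^*$ to $F$ and $y^*$ to $G$, so that $F$ and $G$ are allied at every common point;*

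(b) *$N_L(F,0)=N_L(G,0)=\{0\}$;*

(c) *neither $F$ nor $G$ is partially compact at $0$.*

*Proof* Take $A_1,A_2$ from Theorem 14 with $\varepsilon/2$ in place of $\varepsilon$, and apply Lemma 15 to each of them with $\eta=\varepsilon/8$. Unit normals then satisfy $|\langle x^*,y^*\rangle|\le\varepsilon/2+4\eta=\varepsilon$. For arbitrary normals this gives
$$\|x^*+y^*\|^2\ge(1-\varepsilon)(\|x^*\|^2+\|y^*\|^2),$$
whence alliedness. □

*Remarks*

(a) Partial compactness is invariant under local $C^1$ diffeomorphisms $\Phi$, because normals are transformed by the operators $(\Phi'(x)^*)^{-1}$, which depend continuously on $x$ in norm. Hence the compactness assumption of [21, Theorem 3.4] fails for the pair $(F,G)$ at $0$ in every smooth system of coordinates on $\ell_2$. On the other hand, [18, Proposition 24] applies to this pair directly.

(b) Conversely, let $F,G\subset\ell_2$ be allied at $\overline z$. For small $r>0$, consider the unit normals to $F$ and the opposites of the unit normals to $G$, taken at points of $B[\overline z,r]$. These two sets are at a positive distance from each other. If neither $F$ nor $G$ is partially compact at $\overline z$, both sets are asymptotic. The existence of two separated asymptotic sets is a form of the distortion problem [22], so any example of the kind given by Theorem 16 solves that problem.

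Distortion also leaves a trace in the convex case. The balls provided by Theorem 9 admit no lower bound in terms of the transversality of the pair.

**Proposition 17** *For every $\varepsilon>0$ there is a closed convex set $C$ with $0\in C\subset B_H$ and $\frac12B_H\subset C-C$, such that $C+Y$ contains no ball of radius $\varepsilon$ when $Y$ is a subspace of infinite codimension.*

*Proof* Fix an integer $N\ge\max(2,\varepsilon^{-2})$. Take sets $A_k$ from Theorem 14 with the bound $N^{-2}$. Passing to dense subsets, we may suppose they are countable.

Following [11, 20], let $\sigma$ be an injection from the finite sequences of $\bigcup A_k$, the empty one included, into the positive integers. Let $S$ be the set of vectors
$$x=N^{-1/2}(x_1+\dots+x_N)\qquad\text{with }x_i\in A_{\sigma(x_1,\dots,x_{i-1})}\text{ for all }i.$$
For $x,y\in S$, the terms $x_i$ and $y_j$ are assigned the same index by $\sigma$ only if $i=j$ and all preceding terms agree. In all but at most one of these cases, $x_i=y_i$. The pairs with different indices contribute at most $1$ in total absolute value to $N\langle x,y\rangle$. Therefore
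$$\langle x,y\rangle\ge-2/N,\qquad\|x\|^2\ge1-1/N\ge1/2. \tag{4}$$
Choosing the terms $x_i$ one after another, we also see that $S$ comes arbitrarily close to every infinite dimensional subspace.

Define
$$h(u):=\inf\{\|u-v\|+\varepsilon\lambda/2:\ \lambda\ge0,\ v\in\lambda\operatorname{co}S\}.$$
This is a gauge, so it is the support function of a closed convex set $C$ with $0\in C\subset B_H$.

Suppose $h(u)+h(-u)<1/2$ for some unit vector $u$. Then there are $v\in\lambda\operatorname{co}S$ and $w\in\mu\operatorname{co}S$ with
$$\|u-v\|+\|u+w\|<1/2,\qquad\lambda+\mu<1/\varepsilon.$$
The first inequality gives $\|v+w\|<1/2$ and $\|v-w\|>3/2$, hence $\langle v,w\rangle<-1/2$. The second one, together with (4), gives $\langle v,w\rangle\ge-2\lambda\mu/N\ge-1/2$. This contradiction shows that the closed convex set $C-C$ contains $\frac12B_H$.

Finally, suppose $C+Y$ contains a ball with center $z$ and radius $\varepsilon$, where $Y$ has infinite codimension. Then $h\ge\varepsilon\|\cdot\|$ on the infinite dimensional subspace $E:=Y^\perp\cap\{z\}^\perp$. But $h\le\varepsilon/2$ on $S$, the vectors of $S$ have norm at least $1/\sqrt2$, and they come arbitrarily close to $E$. This is a contradiction. □

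Lastly, the geometry of the space matters, even for convex cones. Gowers [10] constructed a space $\mathfrak G$ with an unconditional basis which is *tight by support* (see [9, 12]). In particular, no two block sequences of $\mathfrak G$ with mutually disjoint supports are equivalent. It follows that $\mathfrak G$ contains neither $c_0$ nor $\ell_1$, and so it is reflexive [19, Theorem 1.c.12]. We may take its basis to be $1$-unconditional.

**Proposition 18** *The positive cone $C$ of the reflexive space $Z:=\mathfrak G^*$ is allied with itself at $0$, but is not partially compact at $0$.*

*Proof* Since $C-C=Z$, alliedness follows from Lemma 5(b). For $u\in Z^*=\mathfrak G$ one has $h_C(u)=\|u^+\|$.

Suppose $C$ is normally compact at $0$ modulo a subspace $Y$ of infinite codimension. By Lemma 4, $h_C$ is coercive on the intersection of $Y^\perp$ with some tail of the basis. This intersection is infinite dimensional. By the principle of small perturbations [19, Propositions 1.a.9 and 1.a.11], $h_C$ is also coercive on the span of some block sequence $(v_n)$, say with constant $c$.

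Apply this estimate to $\pm\sum a_nv_n$ with $a_n\ge0$. We find that both $\|\sum a_nv_n^+\|$ and $\|\sum a_nv_n^-\|$ lie between $c\|\sum a_nv_n\|$ and $\|\sum a_nv_n\|$. By unconditionality, the same holds for coefficients of arbitrary signs. Thus the disjointly supported sequences $(v_n^+)$ and $(v_n^-)$ are equivalent, which is impossible in $\mathfrak G$. □

We do not know a characterization of the reflexive spaces in which Theorem 9 holds.
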